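# Alignment Through One Good Policy: A Short Convergence Proof for a Cost-Blind Helper

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a helper agent that assists an optimizing agent without seeing the objective. Isa, Burden, and Ratliff (2026) showed that randomly sampled affine policies then give linear convergence, up to a noise floor, for smooth Polyak-Łojasiewicz objectives. We give a simpler proof of their theorem with the same hypotheses and constants. Instead of estimating progress under every policy and averaging, we compare each epoch with a single point, which is feasible with probability at least $1/N$ when there are $N$ policies. The proof consists of three displayed inequalities and uses no lemmas. It also avoids a conditioning step in the original proof that requires more than the stated assumption on the optimizing agent.

## 1 INTRODUCTION

An assistive machine can usually see what its user does, but not the cost that the user is trying to reduce. Isa et al. (2025) proposed that such a machine commit to affine policies and let the user's own adaptation locate the optimum. Isa et al. (2026) analyzed a randomized method of this kind, in which the helper draws one of $N$ policies per epoch and the other agent responds with a possibly noisy learning rule. Their main result (their Theorem 1) is linear convergence up to a noise floor.

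Their argument has the form that is standard for randomized coordinate and subspace descent: bound the progress available in each subspace, then average over the subspaces (Frongillo and Reid, 2015; Karimi et al., 2016). Versions with inexact subproblem solves appear in Tappenden et al. (2016), Lee and Wright (2020), and Jiang et al. (2025). In the helper problem, however, the hypothesis only promises that *one* subspace is useful at each point, and the other $N-1$ terms of the average are eventually discarded. This raises the question: *can the whole theorem be obtained by examining a single point in a single subspace?*

We show that it can, using known devices. The estimate at that point is the argument of Polyak (1963), in the greedy-coordinate form of Karimi et al. (2016, Section 3.2). Counting progress only when a random draw contains the greedy choice is an idea from randomized Frank-Wolfe methods (Jaggi, 2011, Section 3.6; Kerdreux et al., 2018). Subtracting the fixed point of a recursion is standard; see, for example, Tappenden et al. (2016). Our contribution is the resulting proof.

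**Contributions.**

- **Proof: one comparison point per epoch.** We prove the theorem directly from its assumptions. In each epoch, smoothness is used at one pair of points, alignment at one vector, and the sampling law for one event. The complete proof is in Appendix A.1.
- **Scope: the inner-loop assumption as stated.** The learner only needs to contract on average over the helper's draw. The original proof uses contraction conditional on the draw, which we show is a stronger requirement.

## 2 PRELIMINARIES

The setting is that of Isa et al. (2026). Agent 1 chooses $x\in\mathbb R^{d_1}$ and the helper chooses $u\in\mathbb R^{d_2}$, where $d_1,d_2\ge1$. Write $z=(x,u)\in\mathbb R^d$ with $d=d_1+d_2$. The cost $f:\mathbb R^d\to\mathbb R$ has minimum value $f^*$.

**Assumption 1. (Regularity).** The cost is differentiable, and there are $\beta,\mu_{\rm PL}>0$ such that, for all $z,z'$:

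a. (Smoothness) $f(z')\le f(z)+\nabla f(z)^\top(z'-z)+\frac\beta2\|z'-z\|^2$.

b. (Polyak-Łojasiewicz, PŁ) $\|\nabla f(z)\|^2\ge2\mu_{\rm PL}(f(z)-f^*)$.

The helper has matrices $L_1,\dots,L_N\in\mathbb R^{d_2\times d_1}$. Let $P_i$ be the orthogonal projection onto $\mathcal S_i:=\{(v,L_iv):v\in\mathbb R^{d_1}\}$.

**Assumption 2. (Alignment).** For some $\lambda\in(0,1]$, every $g\in\mathbb R^d$ satisfies $\max_i\|P_ig\|^2\ge\lambda\|g\|^2$.

### 2.1 ALGORITHM

**Algorithm 1** (Isa et al., 2026). Fix $z_0=(x_0,u_0)$ and epoch lengths $T_k\ge1$. For $k=1,2,\dots$:

1. The helper draws $i_k\in\{1,\dots,N\}$ and commits to $\pi_k(x):=u_{k-1}+L_{i_k}(x-x_{k-1})$.
2. Agent 1 faces the cost $\varphi_k(x):=f(x,\pi_k(x))$. Starting at $x_{k,0}:=x_{k-1}$, it produces $x_{k,1},\dots,x_{k,T_k}$.
3. The epoch ends at $z_k=(x_k,u_k):=(x_{k,T_k},\pi_k(x_{k,T_k}))$.

**Stochastic Framework.** Let $\mathcal F_k$ be the history through epoch $k$, including any randomness of Agent 1. The index $i_k$ is uniform and independent of $\mathcal F_{k-1}$. Put $\varphi_k^*:=\inf_x\varphi_k(x)$; this infimum need not be attained.

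**Assumption 3. (Inner-loop contraction).** For each $k$ there are constants $q_k\in[0,1)$ and $\delta_k\ge0$ such that, at every inner step $t$,

$$\mathbb E[\varphi_k(x_{k,t+1})-\varphi_k^*\mid\mathcal F_{k-1}]\le q_k\,\mathbb E[\varphi_k(x_{k,t})-\varphi_k^*\mid\mathcal F_{k-1}]+(1-q_k)\delta_k.$$

## 3 THEORETICAL GUARANTEES

**Intuition.** Before the helper draws, mark the point reached by one projected gradient step in a well-aligned subspace. That point removes at least a fraction $\mu_{\rm PL}\lambda/\beta$ of the optimality gap. Neither agent needs to know it. With probability $1/N$ the helper draws the marked subspace, and otherwise Agent 1 still has the option of standing still. In expectation, Agent 1 realizes a fraction $1-q_k^{T_k}$ of the available improvement, up to noise. The product of these three fractions is the guaranteed progress per epoch.

### 3.1 CONVERGENCE TO A NOISE FLOOR

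Define

$$c:=\frac{\mu_{\rm PL}}{\beta}\,\frac\lambda N,\qquad\theta_k:=1-q_k^{T_k},\qquad\rho_k:=1-\theta_kc.$$

**Theorem 1. (Outer-loop linear convergence; Isa et al., 2026).** Under Assumptions 1–3, for every $k\ge1$,

$$\mathbb E[f(z_k)-f^*]\le\rho_k\,\mathbb E[f(z_{k-1})-f^*]+\theta_k\delta_k.\tag{1}$$

If $\theta_k\equiv\theta$ and $\delta_k\equiv\delta$, then with $\rho:=1-\theta c$,

$$\mathbb E[f(z_k)-f^*]\le\rho^k\big(f(z_0)-f^*\big)+\frac{\delta\theta}{1-\rho}.\tag{2}$$

Moreover, $\rho_k\in(0,1)$ whenever $f$ is not constant.

Appendix A.1 contains the proof. The proviso in the last sentence is implicit in the original statement, since a constant cost satisfies Assumption 1 with arbitrarily large $\mu_{\rm PL}/\beta$.

Taking $\delta=0$ gives the noise-free result of Isa et al. (2026, Corollary 5). The proof of (1) involves only epoch $k$, so applying it to the matrices $\nu_kL_i$, with their alignment constant, also gives the response-gain recursion in their Theorem 2.

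### 3.2 WHAT THE PROOF USES

Gradients and projections serve only to produce the marked point. Any other way of finding such a point works equally well.

**Corollary 1. (One good policy suffices).** Let $f$ be continuous and let Assumption 3 hold. Suppose there is $a\in(0,1]$ such that, for every $z$,

$$\min_i\ \inf_{y\in z+\mathcal S_i}f(y)-f^*\le(1-a)\big(f(z)-f^*\big).$$

Then (1) and (2) hold with $c=a/N$.

## 4 EXAMPLES

Two examples show that the steps we omit carry requirements of their own. Neither example is needed for the proof. Both use $d_1=d_2=1$ and slopes $L_1=1$, $L_2=-1$, so that $\mathcal S_1\perp\mathcal S_2$ and $\lambda=\frac12$.

**Contraction on average does not imply contraction for each draw.** Let $f(z)=\frac12\|z\|^2$. Then $\varphi_k(x)-\varphi_k^*=(x-x_k^*)^2$, where $x_k^*$ is the best response. Suppose that at every step Agent 1 plays $x_k^*$ if $i_k=1$, and $x_k^*+1$ if $i_k=2$. Assumption 3 holds with $q_k=0$ and $\delta_k=\frac12$.

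Lemma 1 of Isa et al. (2026) would bound the expected final inner gap, conditional on $i_k$, by $\frac12$. Yet that gap equals $1$ when $i_k=2$. Their argument is valid if Assumption 3 is strengthened to hold conditionally on $i_k$ as well. Our proof shows that their theorem needs no such change.

**A good policy can exist without smoothness.** Let $f(z)=\|z\|^p$ with $p>0$ and $p\ne2$. Assumption 1 fails at the origin. Removing the larger of the two orthogonal components $P_1z$ and $P_2z$ from $z$ leaves a point of norm at most $\|z\|/\sqrt2$. Corollary 1 therefore applies with $a=1-2^{-p/2}$.

## 5 DISCUSSION

The only earlier proof of Theorem 1 that we know is the original one. The shortest related argument we know is that of Karimi et al. (2016, Section 3.1) for randomized coordinate descent. It treats explicit gradient steps along coordinate axes, and extending it to general subspaces and a noisy inner loop gives essentially the original proof. The table compares that route with ours.

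| Task | Isa et al. (2026) | This paper |
|---|---|---|
| Available progress | Minimize a quadratic model over each subspace (their Lemma 2) | Evaluate smoothness at one point |
| Random policy | Bound the second moment of a randomly projected gradient | Use one event of probability $1/N$ |
| Inner loop | Solve a recursion conditional on the draw (their Lemma 1), then remove two layers of conditioning | Iterate $r_{t+1}\le q_kr_t$ for real numbers |

Both proofs rest on the same classical descent inequality. The saving comes from applying smoothness, alignment, and PŁ together, before the draw. After that one deterministic line, the argument involves only cost values.

Averaging remains useful when more is known about the policies. It allows $\lambda/N$ to be replaced by the least eigenvalue of $\frac1N\sum_iP_i$, which can be larger. That refinement is not part of Theorem 1, and a single comparison point does not give it. As in the original theorem, Assumption 3 is a hypothesis, and we do not address which learning rules satisfy it.

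## 6 CONCLUSION

A cost-blind helper succeeds because every policy permits the current joint action, and at least one policy permits a substantially better one. These two facts and the learner's average contraction give the convergence theorem of Isa et al. (2026), with its rate and noise floor unchanged.

## A PROOFS

Subtracting a constant from $f$ affects neither the hypotheses nor the conclusions, so we take $f^*=0$ throughout.

### A.1 THEOREM 1 (OUTER-LOOP LINEAR CONVERGENCE)

*Proof.* Put $z:=z_{k-1}$ and $g:=\nabla f(z)$. By Assumption 2, there is a first index $j$ with $\|P_jg\|^2\ge\lambda\|g\|^2$. Let $y:=z-P_jg/\beta$. Since $g^\top P_jg=\|P_jg\|^2$, smoothness and then PŁ give

$$f(y)\le f(z)-\frac{\|P_jg\|^2}{2\beta}\le\Big(1-\frac{\mu_{\rm PL}\lambda}{\beta}\Big)f(z).\tag{3}$$

By definition, $\varphi_k^*$ is the infimum of $f$ on the graph of $\pi_k$, which is $z+\mathcal S_{i_k}$. This set always contains $z$. It also contains $y$ when $i_k=j$, an event of probability $1/N$ given $z$. Hence

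$$\mathbb E\varphi_k^*\le\Big(1-\frac1N\Big)\mathbb Ef(z)+\frac1N\,\mathbb Ef(y)\le(1-c)\,\mathbb Ef(z).\tag{4}$$

Taking expectations in Assumption 3 shows that the numbers $r_t:=\mathbb E\varphi_k(x_{k,t})-\mathbb E\varphi_k^*-\delta_k$ satisfy $r_{t+1}\le q_kr_t$. Thus $r_{T_k}\le(1-\theta_k)r_0$. The epoch starts at cost $f(z)$ and ends at cost $f(z_k)$, so this bound and (4) give

$$\mathbb Ef(z_k)\le(1-\theta_k)\,\mathbb Ef(z)+\theta_k\big(\mathbb E\varphi_k^*+\delta_k\big)\le\rho_k\,\mathbb Ef(z)+\theta_k\delta_k.\tag{5}$$

This is (1). The same bounds show, by induction from the fixed point $z_0$ of initialization, that every expectation above is finite.

If $f$ is constant, (2) is trivial. Otherwise, (3) applied at any point with $f(z)>0$ forces $\mu_{\rm PL}\lambda/\beta\le1$. Also $N\ge2$, because a single proper subspace has a nonzero orthogonal vector and so violates Assumption 2. Therefore $0<c\le\frac12$ and $\rho_k\in(0,1)$. For constant parameters, let $B:=\delta\theta/(1-\rho)\ge0$. Then (1) reads $\mathbb Ef(z_k)-B\le\rho\,(\mathbb Ef(z_{k-1})-B)$, so $\mathbb Ef(z_k)-B\le\rho^k(f(z_0)-B)\le\rho^kf(z_0)$. This is (2). ∎

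### A.2 COROLLARY 1 (ONE GOOD POLICY SUFFICES)

*Proof.* Let $j$ be the first index attaining the minimum in the hypothesis at $z=z_{k-1}$. This choice is measurable, because each infimum is upper semicontinuous in $z$. We have $\varphi_k^*\le f(z)$ always, and $\varphi_k^*\le(1-a)f(z)$ when $i_k=j$. Thus $\mathbb E\varphi_k^*\le(1-a/N)\,\mathbb Ef(z)$, and (5) follows as before with $c=a/N$. Since $0<c\le1$, we have $\rho\in[0,1)$, and subtracting $B$ gives (2). ∎
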